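\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\bA}{{\bf A}}
\newcommand{\bB}{{\bf B}}
\newcommand{\bD}{{\bf D}}
\newcommand{\bF}{{\bf F}}
\newcommand{\bG}{{\bf G}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bQ}{{\bf Q}}
\newcommand{\bR}{{\bf R}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bW}{{\bf W}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\bv}{{\bf v}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bbf}{{\bf f}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\hR}{\hat{\bf R}}
\newcommand{\hl}{\hat{\lambda}}
\newcommand{\hpsi}{\hat{\psi}}
\newcommand{\rE}{{\rm E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\qed}{\hfill$\blacksquare$\par\medskip}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

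\title{\bf A Short Proof of Consistency for\\ Adjusted Eigenvalues Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adjusted correlation thresholding (ACT) method of Fan, Guo and Zheng estimates the number of factors by comparing bias corrected eigenvalues of the sample correlation matrix with $1+\sqrt{\rho}$, where $\rho$ is the limiting ratio of dimension to sample size. We give a short proof of its consistency that quotes no theorem of random matrix theory. The observations are inserted one at a time into a real matrix recursion, which preserves the number of negative eigenvalues and nearly preserves a trace. The first property separates the factors from the noise, and the second is the bias correction. The proof needs only $4+\delta$ moments, allows $o(n)$ factors of unbounded strength, and gives an interval of consistent thresholds. This interval contains $1+\sqrt\rho$ unless the limiting population spectrum is the point mass at $1$. In that case the original statement is false, as we show by an example, and every slightly larger threshold is consistent.
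\end{abstract}

\section{Introduction}

An analysis based on a high dimensional factor model usually starts by choosing the number $K$ of factors. \citet{FGZ}, hereafter FGZ, proposed to correct the eigenvalues $\hl_j$ of the sample correlation matrix for bias and to threshold the corrected values $\hl_j^C$:
\begin{equation}\label{ACT}
\hat K^C(s)=\max\{j\le r_{\max}:\ \hl_j^C>s\},\qquad \max\emptyset=0 .
\end{equation}
Let $p/n\to\rho$, where $p$ is the dimension and $n$ the sample size. Their main result, Theorem~6, asserts that
\begin{equation}\label{claim}
P\{\hat K^C(1+\sqrt\rho)=K\}\to1
\end{equation}
when the $K$th population eigenvalue exceeds $1+\sqrt\rho$. As in their proof, the excess is understood to be at least a fixed $\epsilon_0>0$. Their argument combines a Stieltjes equation for the limiting spectral distribution, limits for the spiked eigenvalues, and a bound on the largest non-spiked eigenvalue. These rely on truncation and on a supplement with eight lemmas. Our comments and statement numbers refer to the main text of the September 2019 version of FGZ.

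Results of this kind have been approached from three directions. The first is through the complex Stieltjes transform. \citet{BS98,BS99} proved that gaps in the limiting spectrum contain no sample eigenvalues and split them in the same way as the population eigenvalues. Limits of bounded spikes follow from this \citep{Baik}, and \citet{CHP} treated divergent spikes. The second is through comparison: \citet{ElK} and \citet{Heiny} transfer results from covariance to correlation matrices by controlling the sample variances. We make the same comparison, but by itself it leaves the separation theorems to be proved.

The third direction, through rank-one updates on the real axis, is the closest to ours. The barrier method of \citet{BSS} was randomized by \citet{SV}. \citet{CT} sharpened it to recover the two spectral edges for isotropic populations, and asked whether it extends to other covariances. \citet{CM} joined a resolvent to its deterministic equivalent by an approximate martingale that adds one observation at a time. Their spectral parameter is negative, so invertibility is automatic. A continuous time version of the idea appears in \citet{vSW}. We borrow both the updating and the martingale interpolation from these works.

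This paper makes three contributions.
\begin{itemize}
\item Firstly, we run the interpolation inside a gap of the spectrum (Theorem~\ref{sep}). We weight each observation so that the denominator in the Sherman--Morrison formula cancels, which makes the update a polynomial. We follow the number of negative eigenvalues instead of a barrier, so spikes of any size need no separate analysis. A constant coordinate accounts exactly for the sample mean. Beyond linear algebra, the tools are Doob's inequality and the moment inequality of \citet{Whittle}.

\item Secondly, we deduce in a few lines that every threshold in an explicit interval is consistent (Theorem~\ref{main}). This proves \eqref{claim}, under weaker assumptions than those of FGZ, for every limiting population spectrum $H$ other than the point mass $\delta_1$. The limits of the spiked eigenvalues are a by-product (Theorem~\ref{spike}).

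\item Thirdly, we show that the exception cannot be removed (Theorem~\ref{counter}). The proof in FGZ arrives at $\hl^C_{K+1}\le1+\sqrt\rho+o_p(1)$, which we also obtain for every $H$. This bound does not imply \eqref{claim}, and for $H=\delta_1$ the probability in \eqref{claim} can tend to zero.
\end{itemize}

Section~\ref{Model} sets up the model. Section~\ref{Corr} states the properties of the sample correlation matrix, Section~\ref{Thr} applies them to thresholding, and Section~\ref{Con} summarizes. The complete consistency proof consists of Theorem~\ref{pop}, identity \eqref{id}, Section~\ref{Cons} and Appendix~\ref{AppA}.

\section{High Dimensional Factor Model}\label{Model}

The observed $p$-vector is $\by=\bm\alpha+\bB\bbf+\bm\epsilon$, with $K$ latent factors $\bbf$ and noise $\bm\epsilon$. All parameters may depend on $n$. We assume the following throughout.
\begin{itemize}
\item {\bf Condition C1:} $\bbf$ and $\bm\epsilon$ are independent and centered, with covariance matrices $\bI_K$ and $\bPsi>0$.
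\item {\bf Condition C2:} $1\le K<p$ and ${\rm rank}(\bB)=K$.
\end{itemize}
Put $\bSig=\bB\bB^T+\bPsi$ and
$$
\bQ=(\bQ_1,\bQ_2)=[\diag(\bSig)]^{-1/2}(\bB,\bPsi^{1/2}).
$$
The population correlation matrix is $\bR=\bQ\bQ^T$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and ${\rm cond}(\cdot)$ for the condition number.

\begin{thm}\label{pop}
If $\|[\diag(\bSig)]^{-1}\bPsi\|\le1$, then
$$
\lambda_{K+1}\le1\qquad\mbox{and}\qquad \lambda_K\ge\frac{\|\bQ_1\|_F^2}{K\,{\rm cond}(\bQ_1^T\bQ_1)} .
$$
\end{thm}
{\bf Proof.} The matrix $\bQ_2\bQ_2^T$ is similar to $[\diag(\bSig)]^{-1}\bPsi$, so $\bQ_1\bQ_1^T\le\bR\le\bQ_1\bQ_1^T+\bI$. Both bounds follow, because $\bQ_1\bQ_1^T$ has rank $K$ and trace $\|\bQ_1\|_F^2$. \qed

Thus exactly $K$ eigenvalues exceed $1$ once the displayed ratio does, which is the content of Theorem~1 of FGZ. Only the first bound is used below.

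\section{Properties of the sample correlation matrix}\label{Corr}

Let $\by_1,\dots,\by_n$ be an i.i.d.\ sample and put $\bxi_k=(\bbf_k^T,\bm\epsilon_k^T\bPsi^{-1/2})^T$. With $\bar\bxi$ the mean of the $\bxi_k$, the sample correlation matrix is
$$
\hR=[\diag(\bS)]^{-1/2}\,\bS\,[\diag(\bS)]^{-1/2},\qquad
\bS=\frac1n\sum_{k=1}^n\bQ(\bxi_k-\bar\bxi)(\bxi_k-\bar\bxi)^T\bQ^T .
$$
Its eigenvalues are $\hl_1\ge\dots\ge\hl_p$. We abbreviate ``with probability tending to one'' to w.h.p.

\subsection{Separation of sample eigenvalues}

\noindent{\bf Assumption (a).} The coordinates $\xi_{j1}$ of $\bxi_1$ are independent.

\noindent{\bf Assumption (b).} For some $\kappa>2$, $\rE|\xi_{j1}|^{2\kappa}$ is bounded uniformly in $j$ and $n$.

\noindent{\bf Assumption (c).} $p/n\to\rho\in(0,\infty)$.

\noindent{\bf Assumption (d).} $K\le r_{\max}=o(n)$.

\noindent{\bf Assumption (e).} $\|[\diag(\bSig)]^{-1}\bPsi\|\le1$, and the empirical distribution of $\lambda_{K+1},\dots,\lambda_p$ converges weakly to a law $H$.

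\begin{rem}\rm
FGZ assume in addition a Lindeberg condition, $6+\delta_0$ moments and $K=o(p^{1/6})$. Their $r_{\max}$ is a pre-specified integer, which must be at least $K$ for \eqref{claim} to be possible; here it may grow. By Theorem~\ref{pop}, $H$ is supported in $[0,1]$.
\end{rem}

Put $\gamma_\ell(x)=\lambda_\ell/(x-\lambda_\ell)$. We use limiting, population and sample versions of one function:
\begin{gather*}
\psi(x)=1+\rho\int\frac{t}{x-t}\,dH(t),\qquad
\psi_n(x)=1+\frac1n\sum_{\ell=1}^p\gamma_\ell(x),\\
\hpsi_j(u)=1+\frac1{n-1}\sum_{\ell>j}\frac{\hl_\ell}{u-\hl_\ell}.
\end{gather*}
Call a deterministic sequence $x=x_n>0$ outside the spectrum of $\bR$ \emph{regular} if
\begin{equation}\label{reg}
\limsup\frac1n\sum_{\ell=1}^p\gamma_\ell(x)^2<1,\qquad
\frac1n\sum_{\ell=1}^p\gamma_\ell(x)^4=O(1),\qquad
\liminf\psi_n(x)>0 .
\end{equation}

\begin{thm}\label{sep}
Under Assumptions (a)--(e), let $x$ be regular and let $u=\{1+o(1)\}\,x\psi_n(x)$ be deterministic.
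\begin{itemize}
\item[(i)] For each $\varepsilon>0$, w.h.p.\ $\hl_\ell>(1-\varepsilon)u$ for all $\ell$ with $\lambda_\ell>x$, and $\hl_\ell<(1+\varepsilon)u$ for all $\ell$ with $\lambda_\ell<x$.
\item[(ii)] If $\min_\ell|\hl_\ell/u-1|\ge c$ w.h.p.\ for some constant $c>0$, then $\hpsi_j(u)=\psi_n(x)+o_p(1)$ uniformly in $j\le r_{\max}$.
\end{itemize}
\end{thm}

Part (i) is a version, in probability, of the exact separation theorem of \citet{BS99}. Appendix~\ref{AppA} proves both parts from first principles.

\subsection{Bias correction}

With $\rho_j=(p-j)/(n-1)$, the corrected eigenvalue of FGZ is given by
$$
\frac1{\hl_j^C}=\frac{1-\rho_j}{\hl_j}+\frac1{n-1}\Big\{\sum_{\ell>j}\frac1{\hl_j-\hl_\ell}+\frac1{\hl_j-(3\hl_j+\hl_{j+1})/4}\Big\}.
$$
Multiplying by $\hl_j$ and subtracting $1$ from each term of the sum gives
\begin{equation}\label{id}
\hl_j^C=\frac{\hl_j}{\hpsi_j(\hl_j)+\Delta_j},\qquad
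\Delta_j=\frac{4\hl_j}{(n-1)(\hl_j-\hl_{j+1})}>0 .
\end{equation}
If $\hl_j=\hl_{j+1}$, we read this as $\Delta_j=\infty$ and $\hl_j^C=0$. The next result is not needed for consistency. It is proved in Appendix~\ref{AppB}.

\begin{thm}\label{spike}
Under Assumptions (a)--(e), let $K=o(p^{1/5})$, and let $j\le K$ satisfy $\lambda_j\ge(1+\sqrt\rho)\lambda_{K+1}+\delta$ for a fixed $\delta>0$. Then $\hl_j/\lambda_j=\psi(\lambda_j)+o_p(1)$. If also $\limsup\lambda_{j+1}/\lambda_j<1$, which is automatic for $j=K$, then $\hl_j^C/\lambda_j=1+o_p(1)$.
\end{thm}

\begin{rem}\rm
Theorem~3 of FGZ has no condition on $\lambda_{j+1}/\lambda_j$, but some condition is needed. Take $K=2$, symmetric $\pm1$ coordinates for $\bxi_1$, and $\bPsi=n^{-6}\bI$. Give half of the variables the signal $(f_1+f_2)/\sqrt2$ and the other half $(f_1-f_2)/\sqrt2$, so that $\lambda_1=\lambda_2\sim p/2$. The product of the two signals is identically zero, so their sample correlation is $O_p(1/n)$. The noise changes the entries of $\hR$ by $O_p(n^{-3})$, uniformly. Hence $\hl_1$ and $\hl_2$ both equal $p/2+O_p(1)$, and $1/\Delta_1=O_p(1)$. By \eqref{id}, $\hl_1^C/\lambda_1$ does not tend to $1$.
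\end{rem}

\section{Signal strength and thresholds}\label{Thr}

\subsection{Consistent thresholds}\label{Cons}

For $x>1$ put $\phi(x)=x\psi(x)$. Its derivative
$$
\phi'(x)=1-\rho\int\Big(\frac t{x-t}\Big)^2dH(t)
$$
is continuous and nondecreasing. Let $x_*=\inf\{x>1:\phi'(x)>0\}$. On $[0,1]$ we have $t/(1+\sqrt\rho-t)\le1/\sqrt\rho$, with equality only at $t=1$. Therefore
\begin{equation}\label{xstar}
x_*\le1+\sqrt\rho,\qquad\mbox{with equality if and only if } H=\delta_1 .
\end{equation}

\begin{thm}[Consistency of ACT]\label{main}
Under Assumptions (a)--(e), let $\theta=\liminf\lambda_K\le\infty$. For each fixed $x\in(x_*,\theta)$,
\begin{equation}\label{two}
\max_{K<j\le r_{\max}}\hl_j^C\le x+o_p(1),\qquad \hl_K^C\ge x-o_p(1).
\end{equation}
Hence $P\{\hat K^C(s_n)=K\}\to1$ whenever $s_n\to s\in(x_*,\theta)$. In particular, if $\theta>1+\sqrt\rho$ and $H\ne\delta_1$, then both thresholds $1+\sqrt\rho$ and $1+\sqrt{p/(n-1)}$ are consistent.
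\end{thm}
{\bf Proof.} Fix $x\in(x_*,\theta)$ and put $u=\phi(x)$. For large $n$ we have $\lambda_{K+1}\le1<x<\lambda_K$, and the $\gamma_\ell(x)$ are uniformly bounded. Since $K=o(n)$,
$$
\psi_n(x)\to\psi(x)\ge1,\qquad \frac1n\sum_\ell\gamma_\ell(x)^2\to1-\phi'(x)<1 .
$$
So every point of $(x_*,\theta)$ is regular. As $\phi$ is strictly increasing there, Theorem~\ref{sep}(i) at one point on each side of $x$ gives a constant $c>0$ such that w.h.p.
$$
\hl_{K+1}\le(1-c)u,\qquad \hl_K\ge(1+c)u .
$$
Thus $\Delta_K=O_p(1/n)$, and Theorem~\ref{sep}(ii) gives $\hpsi_j(u)=\psi(x)+o_p(1)$ uniformly in $j\le r_{\max}$. The function $\hpsi_j$ is positive and nonincreasing on $(\hl_{j+1},\infty)$. By \eqref{id}, w.h.p.
\begin{align*}
\hl_j^C&\le\frac{u}{\hpsi_j(u)}=x+o_p(1),\qquad K<j\le r_{\max},\\
\hl_K^C&\ge\frac{u}{\hpsi_K(u)+\Delta_K}=x+o_p(1).
\end{align*}
This is \eqref{two}. For consistency, use the first bound with some $x<s$ and the second with some $x>s$. The last assertion follows from \eqref{xstar}. \qed

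\begin{rem}\rm
Since $\tr\bR=p$, we have $\int t\,dH(t)=1-\lim(\lambda_1+\dots+\lambda_K)/p$. So $H\ne\delta_1$ means that the top $K$ eigenvalues together carry a positive share of the trace. One pervasive factor is enough, and the other spikes may stay bounded.
\end{rem}

\subsection{The boundary case}

When $H=\delta_1$, Theorem~\ref{main} gives consistency for every $s\in(1+\sqrt\rho,\theta)$. We now show that the left endpoint cannot be added. This example is the only place where we quote results on random matrices.

\begin{thm}\label{counter}
Let $\rho\in(0,1)$ and fix $r_{\max}\ge3$. There are Gaussian models with $K=1$, $p/n\to\rho$ and a constant $\lambda_1>1+\sqrt\rho$, satisfying all the hypotheses of Theorem~6 of FGZ, for which $P\{\hat K^C(1+\sqrt\rho)>K\}\to1$.
\end{thm}
{\bf Proof.} Fix $\beta\in(\sqrt\rho,1)$ and let $f,e_1,\dots,e_p$ be independent $N(0,1)$. Put $y_\ell=\sqrt\beta f+\sqrt{1-\beta}\,e_\ell$ for $\ell=1,2$, and $y_\ell=e_\ell$ otherwise. The eigenvalues of $\bR$ are $1+\beta,1,\dots,1,1-\beta$. If $p/n\to\rho$, all the conditions of FGZ hold, with $\eta_n=(\log n)^{-1/2}$ in their Lindeberg condition.

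First take $p=\lfloor dn\rfloor$ for a fixed $d\in(\rho,1)$. Delete the first row and column of $\hR$, and call the remaining eigenvalues $\nu_1\ge\dots\ge\nu_{p-1}$. This submatrix is distributed as the uncentered correlation matrix of $n-1$ observations on $p-1$ independent Gaussian variables. Let $d_n=(p-1)/(n-1)$ and $b_\pm=(1\pm\sqrt{d_n})^2$. Let $g_\ell$ be the upper $\ell/(p-1)$ quantile of the density $\sqrt{(b_+-t)(t-b_-)}/(2\pi d_nt)$ on $[b_-,b_+]$. We use two facts from \citet[Lemma~2.3(iv) and Corollary~1.2]{PY}:
\begin{itemize}
\item $\max_\ell|\nu_\ell-g_\ell|=O_p(n^{-2/3+\varepsilon})$ for each $\varepsilon>0$; in particular it is $O_p(n^{-5/8})$;
\item $n^{2/3}(\nu_\ell-b_+)_{\ell\le3}$ converges in law to a positive multiple of a vector with the joint real Tracy--Widom law, whose coordinates are almost surely distinct.
\end{itemize}
By interlacing, $\hl_\ell\ge\nu_\ell\ge\hl_{\ell+1}$, so $\hl_2-\hl_4\ge\nu_2-\nu_3\ge2n^{-3/4}$ w.h.p. Choose $j\in\{2,3\}$ with $\hl_j-\hl_{j+1}\ge n^{-3/4}$. Then $\hl_j=b_++O_p(n^{-5/8})$. The term $\Delta_j$ and the terms of $\hpsi_j(\hl_j)$ with $\ell\le n^{1/8}$ sum to $O_p(n^{-1/8})$. For $\ell>n^{1/8}$ we have $\hl_\ell\le g_{\ell-1}+O_p(n^{-5/8})$ and, for a constant $c>0$,
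$$
b_+-g_{\ell-1}\ge c(\ell/n)^{2/3}\ge cn^{-7/12}\gg n^{-5/8}.
$$
Up to a factor $1+o_p(1)$, these remaining terms therefore sum to at most
$$
\frac1{n-1}\sum_{\ell=1}^{p-1}\frac{g_\ell}{b_+-g_\ell}\le\frac1{2\pi}\int_{b_-}^{b_+}\sqrt{\frac{t-b_-}{b_+-t}}\,dt=\sqrt{d_n}.
$$
By \eqref{id}, $\hl_j^C\ge1+\sqrt d-o_p(1)$. Hence $P\{\hat K^C(1+\sqrt\rho)\ge2\}\to1$ for each fixed $d\in(\rho,1)$.

Now take $d^{(m)}\downarrow\rho$. Choose $n_1<n_2<\cdots$ so that this probability exceeds $1-1/m$ when $p=\lfloor d^{(m)}n\rfloor$ and $n\ge n_m$. Using that $p$ for $n_m\le n<n_{m+1}$ gives the required sequence. \qed

\section{Conclusions}\label{Con}

One matrix recursion gives both the separation of the sample eigenvalues and their bias correction, and the consistency of ACT then follows by monotonicity. The theorem of FGZ holds for every $H\ne\delta_1$, with fewer moments and more factors than originally allowed. For $H=\delta_1$ it fails as stated and holds with any sufficiently small fixed increase of the threshold. Our example uses the slow convergence of $p/n$ to $\rho$. It does not decide whether the finite-sample threshold $1+\sqrt{p/(n-1)}$ is consistent when $H=\delta_1$.

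\appendix
\section{Proof of Theorem \ref{sep}}\label{AppA}

We use the following inequality of \citet[Theorem~2]{Whittle}. Let $\bxi$ have independent coordinates with mean $0$, variance $1$ and $2\kappa$th absolute moments at most $M$. Then, for every deterministic vector $\bv$ and symmetric matrix $\bA$,
\begin{equation}\label{W}
\rE|\bv^T\bxi|^\kappa\le C\|\bv\|^\kappa,\qquad
\rE|\bxi^T\bA\bxi-\tr\bA|^\kappa\le C\|\bA\|_F^\kappa ,
\end{equation}
where $C$ depends only on $\kappa$ and $M$.

Whiten the observations and add a constant coordinate:
$$
\bz_k=\begin{pmatrix}1\\ \bR^{-1/2}\bQ\bxi_k\end{pmatrix},\qquad \rE\,\bz_k\bz_k^T=\bI_{p+1}.
$$
The rows of $\bR^{-1/2}\bQ$ are orthonormal. Splitting $\bz_k^T\bA\bz_k$ into its constant, linear and quadratic parts shows that the second bound in \eqref{W} also holds for $\bz_k$.

\begin{lem}\label{mart}
For $k\le n$, let $\bA_k$ be a symmetric matrix determined by $\bxi_1,\dots,\bxi_{k-1}$, and put $\zeta_k=\bz_k^T\bA_k\bz_k-\tr\bA_k$. If $\max_k\|\bA_k\|_F=O_p(a_n)$, then
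$$
\max_k|\zeta_k|=o_p(n^{1/2}a_n),\qquad \max_k\Big|\sum_{i\le k}\zeta_i\Big|=O_p(n^{1/2}a_n).
$$
\end{lem}
{\bf Proof.} Replace $\bA_k$ by zero whenever $\|\bA_k\|_F>Ta_n$. For a large constant $T$, this changes nothing outside an event of small probability. The $\zeta_k$ are then martingale differences with $\rE|\zeta_k|^\kappa=O(a_n^\kappa)$. A union bound gives $\max_k|\zeta_k|=O_p(n^{1/\kappa}a_n)$, and Doob's $L^2$ inequality gives the second claim. \qed

\noindent{\bf The recursion.} Let $\bD=\diag(0,x\bR^{-1})$ and define
\begin{equation}\label{rec}
\begin{gathered}
\bG_0=(\bD-\bI)^{-1},\\
\bF_k=\bG_{k-1}(\bI+\bG_{k-1}/n)^{-1},\qquad
\bG_k=\bF_k+\frac1n\bF_k\bz_k\bz_k^T\bF_k .
\end{gathered}
\end{equation}
Write $m_r(k)=n^{-1}\tr\bG_k^r$ and $q_r(k)=n^{-1}\bz_k^T\bF_k^r\bz_k$. The eigenvalues of $\bG_0$ are $-1$ and the $\gamma_\ell(x)$. By \eqref{reg} we can fix $a$ with $\limsup m_2(0)<a<1$, and set
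$$
b=\frac1{1-a},\qquad L_0=\sup_n m_4(0)+3b^4+1,\qquad L=L_0e^{8b}.
$$
Let $\tau$ be the first $k\le n$ with $m_4(k)>L$, or $n$ if there is none. For $k\le\tau$ we have $\|\bG_{k-1}\|\le(Ln)^{1/4}<n/2$ for large $n$, so \eqref{rec} is well defined. We stop at $\tau$ and put $\bF_k=0$ for $k>\tau$. Each $\bF_k$ is then determined by $\bxi_1,\dots,\bxi_{k-1}$. All error terms below are uniform in $k\le\tau$.

\medskip\noindent{\bf Step 1: the recursion does not blow up.} Corresponding eigenvalues $g$ of $\bG_{k-1}$ and $f$ of $\bF_k$ are $O(n^{1/4})$ and satisfy $g=f/(1-f/n)$. Thus
$$
g^r=f^r+rf^{r+1}/n+O(|f|^{r+2}/n^2).
$$
Also $\tr\bF_k^4=O(n)$, and hence $\sum|f|^r=O(n)$ for $r\le4$. Summing over the eigenvalues gives, for $r\le4$,
\begin{equation}\label{shift}
\tr\bF_k^r=\tr\bG_{k-1}^r-\frac rn\tr\bF_k^{r+1}+O(n^{-1/2}),\qquad
\frac1n\tr\bF_k^r=m_r(k-1)+o(1).
\end{equation}
Moreover $\|\bF_k^r\|_F$ is $O(n^{1/2})$ for $r\le2$ and $O(n^{5/4})$ for $r\le5$. Lemma~\ref{mart} therefore gives
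\begin{align}
q_r(k)&=m_r(k-1)+o_p(1),&& r\le2,\label{single}\\
\frac1n\sum_{i\le k}\Big\{q_r(i)-\frac1n\tr\bF_i^r\Big\}&=O_p(n^{-1/4}),&& r\le5.\label{avg}
\end{align}
Now expand the rank-one update in \eqref{rec}, writing $q_r$ for $q_r(k)$:
\begin{align*}
\tr\bG_k&=\tr\bF_k+q_2,\\
\tr\bG_k^2&=\tr\bF_k^2+2q_3+q_2^2,\\
\tr\bG_k^4&=\tr\bF_k^4+4q_5+4q_2q_4+2q_3^2+4q_2^2q_3+q_2^4\\
&\le\tr\bF_k^4+4q_5+8q_2q_4+3q_2^4 .
\end{align*}
The inequality uses $2q_2^2q_3\le q_2^4+q_3^2$ and the Cauchy--Schwarz bound $q_3^2\le q_2q_4$. Insert \eqref{shift} and sum over the steps. By \eqref{avg}, the linear terms $rq_{r+1}$ cancel the terms $rn^{-1}\tr\bF_k^{r+1}$, leaving
\begin{align}
m_1(k)&=m_1(0)+o_p(1),\label{m1}\\
m_2(k)&=m_2(0)+\frac1n\sum_{i\le k}q_2(i)^2+o_p(1),\label{m2}\\
m_4(k)&\le m_4(0)+\frac1n\sum_{i\le k}\{8q_2(i)q_4(i)+3q_2(i)^4\}+o_p(1).\label{m4}
\end{align}

We have $m_2(i)=O(1)$ for $i<\tau$. So \eqref{single} and \eqref{m2} give, w.h.p.\ for all $k\le\tau$,
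$$
m_2(k)\le a+\frac1n\sum_{i=0}^{k-1}m_2(i)^2 .
$$
The increasing function $y(t)=a/(1-at)$ solves $y(t)=a+\int_0^ty^2$, and it is finite on $[0,1]$ because $a<1$. By induction, $m_2(k)\le y(k/n)\le b-1$. Hence $q_2(k)\le b$ for all $k\le\tau$ w.h.p., by \eqref{single}. Since $q_4\ge0$, it follows from \eqref{m4}, \eqref{avg} and \eqref{shift} that w.h.p.
$$
m_4(k)\le L_0+\frac{8b}n\sum_{i=0}^{k-1}m_4(i),\qquad k\le\tau .
$$
By induction again, $m_4(\tau)\le L_0(1+8b/n)^\tau\le L$. Thus $\tau=n$ w.h.p. Finally, \eqref{single} and \eqref{m1} give
\begin{equation}\label{weights}
1+q_1(k)=\psi_n(x)+o_p(1)\qquad\mbox{uniformly in }k\le n .
\end{equation}
From now on we work on the event that $\tau=n$ and every $1+q_1(k)$ is positive. Its probability tends to one.

\medskip\noindent{\bf Step 2: counting negative eigenvalues.} The map $g\mapsto f$ preserves signs. Also,
$$
\det(\bF_k+t\,\bF_k\bz_k\bz_k^T\bF_k/n)=\{1+tq_1(k)\}\det\bF_k ,
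$$
and the factor in braces is positive for $0\le t\le1$. So all the $\bF_k$ and $\bG_k$ are invertible and have as many negative eigenvalues as $\bG_0$, namely $1+\#\{\ell:\lambda_\ell>x\}$.

Put $w_k=1/\{1+q_1(k)\}$ and $\bW_k=n^{-1}\sum_{i\le k}w_i\bz_i\bz_i^T$. We have $\bF_k^{-1}=\bG_{k-1}^{-1}+\bI/n$, and the Sherman--Morrison formula gives $\bG_k^{-1}=\bF_k^{-1}-w_k\bz_k\bz_k^T/n$. Hence
\begin{equation}\label{inv}
\bF_k^{-1}=\bD-(1-k/n)\bI-\bW_{k-1},\qquad \bG_n^{-1}=\bD-\bW_n .
\end{equation}
The top left entry of $\bD-\bW_n$ is $-n^{-1}\sum_k w_k<0$. Its Schur complement is $\bR^{-1/2}(x\bI-\bS_w)\bR^{-1/2}$, where $\bS_w$ is the weighted, centered covariance matrix defined by
\begin{equation}\label{Sw}
\bv^T\bS_w\bv=\min_{t\in\mathbb R}\frac1n\sum_{k=1}^nw_k(\bv^T\bQ\bxi_k-t)^2 .
\end{equation}
By Sylvester's law of inertia, the eigenvalues $\mu_1\ge\dots\ge\mu_p$ of $\bS_w$ satisfy
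\begin{equation}\label{sign}
{\rm sign}(\mu_\ell-x)={\rm sign}(\lambda_\ell-x),\qquad \ell\le p .
\end{equation}

It remains to compare $\bS_w$ with $\hR$. With unit weights, \eqref{Sw} defines $\bS$, so $(\min_k w_k)\bS\le\bS_w\le(\max_k w_k)\bS$. The rows of $\bQ$ are unit vectors. Each diagonal entry $S_{jj}$ is therefore a quadratic form in the coordinates of $\bxi_1,\dots,\bxi_n$, with trace $1-1/n$ and Frobenius norm at most $n^{-1/2}$. By \eqref{W} and a union bound, $\max_j|S_{jj}-1|=O_p(n^{1/\kappa-1/2})=o_p(1)$. The min-max principle and \eqref{weights} now give
\begin{equation}\label{compare}
\mu_\ell/x=\{1+o_p(1)\}\,\hl_\ell/u\qquad\mbox{uniformly in }\ell\le p .
\end{equation}
Part (i) follows from \eqref{sign} and \eqref{compare}.

\medskip\noindent{\bf Step 3: a nearly conserved trace.} Put $\bA_k=\bF_k\bD\bF_k\ge0$ and $\bZ=n^{-1}\sum_{i\le n}\bz_i\bz_i^T$. By independence and \eqref{W}, $\rE\|\bZ\|_F^2\le p+1+n^{-1}\rE\|\bz_1\|^4=O(n)$. Solving \eqref{inv} for $\bD$ and using $0\le\bW_{k-1}\le(\max_i w_i)\bZ$, we get
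\begin{align*}
\|\bA_k\|_F\le\tr\bA_k&=\tr\bF_k+(1-k/n)\tr\bF_k^2+\tr(\bW_{k-1}\bF_k^2)\\
&\le O(n)+(\max_iw_i)\,\|\bZ\|_F\|\bF_k^2\|_F=O_p(n).
\end{align*}
Iterating $g=f+fg/n$ gives $\bG_{k-1}=\bF_k+\bF_k^2/n+\bF_k\bG_{k-1}\bF_k/n^2$. By \eqref{rec}, Lemma~\ref{mart} and $\|\bG_{k-1}\|=O(n^{1/4})$,
\begin{align*}
\tr\bD(\bG_n-\bG_0)&=\frac1n\sum_{k=1}^n(\bz_k^T\bA_k\bz_k-\tr\bA_k)-\frac1{n^2}\sum_{k=1}^n\tr(\bA_k\bG_{k-1})\\
&=O_p(n^{1/2}).
\end{align*}
The lower right block of $\bG_n$ is the inverse of the Schur complement in Step~2. Hence $\tr\bD\bG_n=\sum_\ell x/(x-\mu_\ell)$, while $\tr\bD\bG_0=\sum_\ell x/(x-\lambda_\ell)$. Subtract $p$ from both and divide by $n$. With $h(t)=t/(1-t)$, the result is
$$
1+\frac1n\sum_{\ell=1}^ph(\mu_\ell/x)=\psi_n(x)+o_p(1).
$$
Both $h(t)$ and $th'(t)$ are bounded on $\{t\ge0:|t-1|\ge c/2\}$. Under the hypothesis of (ii), \eqref{compare} therefore lets us replace $\mu_\ell/x$ by $\hl_\ell/u$ at a cost $o_p(1)$. Deleting at most $r_{\max}=o(n)$ bounded terms and replacing $n$ by $n-1$ costs a further $o(1)$. This proves (ii). \qed

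\section{Proof of Theorem \ref{spike}}\label{AppB}

Since $\lambda_{K+1}\le1$, we have $\lambda_j\ge(1+\sqrt\rho+\delta)\lambda_{K+1}$. Fix $\varepsilon_0\in(0,1/2)$ so small that $|x/\lambda_j-1|\le\varepsilon_0$ implies
\begin{equation}\label{bulk}
0<\gamma_\ell(x)\le(\sqrt\rho+\delta/2)^{-1},\qquad \ell>K .
\end{equation}
For large $n$, these $\lambda_\ell$ and the support of $H$ lie in $[0,\min(1,\lambda_j-\delta/2)]$. On that interval $t/(\lambda_j-t)$ is bounded and Lipschitz, uniformly in $n$. Weak convergence to $H$ and the identity $x\gamma_\ell'=-\gamma_\ell(1+\gamma_\ell)$ give, for the same $x$,
\begin{equation}\label{lip}
1+\frac1n\sum_{\ell>K}\gamma_\ell(x)=\psi(\lambda_j)+O(|x/\lambda_j-1|)+o(1).
\end{equation}

Fix $\varepsilon\in(0,\varepsilon_0/2]$. The points within $\varepsilon\lambda_j/(3K)$ of one of $\lambda_1,\dots,\lambda_K$ form a set of length at most $2\varepsilon\lambda_j/3$. Choose $x_-\in[(1-\varepsilon)\lambda_j,\lambda_j)$ and $x_+\in(\lambda_j,(1+\varepsilon)\lambda_j]$ outside this set. Then $|\gamma_\ell(x_\pm)|\le1+6K/\varepsilon$ for $\ell\le K$. Since $K^5=o(n)$, these indices contribute $o(1)$ to all three expressions in \eqref{reg}, so $x_\pm$ are regular by \eqref{bulk}. Theorem~\ref{sep}(i) and \eqref{lip} give $\hl_j/\lambda_j=\psi(\lambda_j)+O(\varepsilon)+o_p(1)$. Letting $\varepsilon\downarrow0$ proves the first claim.

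For the second claim, decrease $\varepsilon_0$ so that $\lambda_{j+1}\le(1-2\varepsilon_0)\lambda_j$ for large $n$, and again fix $\varepsilon\in(0,\varepsilon_0/2]$. All the $\gamma_\ell$ are uniformly bounded on $[(1-\varepsilon_0)\lambda_j,(1-\varepsilon/2)\lambda_j]$. By \eqref{bulk}, the points of this interval are regular, and on it
$$
\{x\psi_n(x)\}'=1-\frac1n\sum_\ell\gamma_\ell(x)^2\ge c
$$
for large $n$, where $c>0$ does not depend on $\varepsilon$. Put $x=(1-\varepsilon)\lambda_j$ and $u=x\psi_n(x)$. Theorem~\ref{sep}(i) at the two endpoints gives w.h.p.
$$
\hl_{j+1}\le u-c\varepsilon_0\lambda_j/3,\qquad \hl_j\ge u+c\varepsilon\lambda_j/3 .
$$
Hence $\Delta_j=O_p(1/n)$, and Theorem~\ref{sep}(ii) with \eqref{lip} gives $\hpsi_j(u)=\psi(\lambda_j)+O(\varepsilon)+o_p(1)$. By the first claim, the interval $[u,\hl_j]$ has length $\{O(\varepsilon)+o_p(1)\}\lambda_j$. On it $|\hpsi_j'|=O(1/\lambda_j)$, with a constant independent of $\varepsilon$. So $\hpsi_j(\hl_j)=\psi(\lambda_j)+O(\varepsilon)+o_p(1)$. Substitute in \eqref{id} and let $\varepsilon\downarrow0$. \qed

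\end{document}
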